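# Discrete Convexity Required by Local Optimality: Polynomial-Time Minimization and a Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Call a local optimality criterion for a function on the integer lattice *stable* if it survives linear perturbations and restrictions to boxes. For an arbitrary symmetric neighborhood, we identify the discrete convexity that is equivalent to stability. We then show that stability alone yields an efficient algorithm. An integer-valued function with this convexity and a bounded effective domain can be minimized, given a value oracle, the neighborhood and one feasible point, in time polynomial in the dimension, the cardinality and radius of the neighborhood, and the bit lengths of coordinates and values. We also determine the local optimality criteria of all classes of functions that contain the linear functions and difference constraints and are closed under addition, renaming of variables, and partial minimization. The least criteria form two infinite sequences, and each forces an explicit exchange inequality.

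*Key words:* discrete convexity, local optimality, polynomial-time algorithm, exchange inequality, submodular function

## 1. Introduction

Each of the standard classes of discrete convex functions comes with a neighborhood in which local optimality implies global optimality. Ui [17] reversed the order of these notions: he fixed an arbitrary neighborhood $\mathcal D\subseteq\{-1,0,1\}^n$ and asked what convexity it requires. His semistrict quasi $\mathcal D$-convexity unifies the optimality criteria for M-convex, L-convex and integrally convex functions, among others. Two questions remain. Does an optimality criterion that is easy to check lead to an efficient algorithm? And which neighborhoods support a theory that, like L$^\natural$-convexity, is closed under addition?

Polynomial-time algorithms have been found one class at a time: for submodular integrally convex functions by Favati and Tardella [3], for M-convex functions by Shioura [14], and for jump systems by Shioura and Tanaka [15]. The general results we know restrict the objective. Schulz, Weismantel and Ziegler [13] treat linear functions on 0/1 sets, and Hemmecke, Onn and Weismantel [7] treat separable convex functions under linear equations with a given Graver basis. A purely ordinal hypothesis is unlikely to suffice. On the cube, a function with distinct values that satisfies Ui's coordinatewise condition defines an acyclic unique sink orientation, and for such orientations a superpolynomial query lower bound has recently been announced [18].

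This paper answers both questions for criteria that survive linear perturbations and restrictions to boxes. We first characterize such criteria by an inequality (Proposition 1). This extends to all neighborhoods an idea used for gross substitutes by Gul and Stacchetti [6] and for M- and L-convexity by Murota and Shioura [12].

Our first main result (Proposition 3) is that every such criterion with a neighborhood of polynomial size and radius yields a polynomial-time minimization algorithm for integer-valued functions on bounded domains. The function may be nonseparable and need not be convex-extensible. Its domain is accessed only through the value oracle and one feasible point. The algorithm uses the ellipsoid method and is weakly polynomial, so it does not improve the running times known for particular classes.

Our second main result (Proposition 7) classifies the criteria of the classes that contain the linear functions and difference constraints and are closed under addition, renaming of variables, and partial minimization. The least neighborhood is either the cube of some radius $r\le\infty$ or the union of its positive and negative orthants, and it forces one explicit inequality. L$^\natural$-convexity and submodularity are the two ends of the second sequence.

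## 2. Results

Let $N=\{1,\dots,n\}$, and let $\chi_i$ be the $i$th unit vector. A *box* is a set
$$\mathcal R(x,y)=\{z\in\mathbb Z^N: x\wedge y\le z\le x\vee y\}.$$
The indicator function of a set $B$, with values $0$ and $+\infty$, is $\delta_B$. For $f:\mathbb Z^N\to\mathbb R\cup\{+\infty\}$ and $p\in\mathbb R^N$, we write $f_p(x)=f(x)-p\cdot x$. A point $x\in\operatorname{dom}f$ is a *$\mathcal D$-local minimum* if $f(x)\le f(x+d)$ for all $d\in\mathcal D$.

### 2.1. Stable local optimality

Fix $\mathcal D\subseteq\mathbb Z^N\setminus\{\mathbf 0\}$ with $\mathcal D=-\mathcal D$. For $x,y\in\operatorname{dom}f$, put
$$\mathcal D(x,y)=\{d\in\mathcal D: x+d\in\mathcal R(x,y)\cap\operatorname{dom}f\}.$$
We call $f$ *stably $\mathcal D$-convex* if, for all $x,y\in\operatorname{dom}f$, there are $\lambda_d\ge0$ $(d\in\mathcal D(x,y))$ with
$$\sum_d\lambda_d\,d=y-x,\qquad \sum_d\lambda_d\,\bigl(f(x+d)-f(x)\bigr)\le f(y)-f(x).\tag{1}$$
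All these $d$ lie in the same orthant as $y-x$, so
$$\sum_d\lambda_d\|d\|_1=\|y-x\|_1.\tag{2}$$
Condition (1) is preserved when a separable convex function is added to $f$. Indeed, if $\varphi$ is convex and $y(i)\ne x(i)$, then
$$\varphi(x(i)+d(i))-\varphi(x(i))\le\frac{d(i)}{y(i)-x(i)}\bigl(\varphi(y(i))-\varphi(x(i))\bigr).$$

**PROPOSITION 1.** *The following are equivalent.*

(a) *$f$ is stably $\mathcal D$-convex.*

(b) *For every $p$ and every box $B$, each $\mathcal D$-local minimum of $f_p+\delta_B$ is a global minimum.*

(c) *For every $p$, $f_p$ is semistrictly quasi $\mathcal D$-convex on $\operatorname{dom}f$. That is, if $f_p(y)<f_p(x)<+\infty$, then $f_p(z)<f_p(x)$ for some $z\in\mathcal R(x,y)$ that lies in $x+\mathcal D$ or $y+\mathcal D$.*

(d) *If $f_p+\delta_B$ has exactly two minimizers $x,y\in\operatorname{dom} f\cap B$, for some $p$ and some box $B$, then $y-x\in\mathcal D$.*

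*Proof.* (a)⇒(c). Apply (1) to $f_p$. The right side is negative, so some term on the left is negative.

(c)⇒(b). Let $x$ be a local minimum that is not global, and let $y\in B$ be a better point nearest to $x$ in the $\ell_1$-norm. The point $z$ in (c) is not in $x+\mathcal D$. Hence it is a better point nearer to $x$ than $y$, a contradiction.

(b)⇒(a). Let $x\neq y$, and consider the inequalities $p\cdot d\le f(x+d)-f(x)$ for $d\in\mathcal D(x,y)$. A large negative multiple of the sign vector of $y-x$ satisfies them. By (b) with $B=\mathcal R(x,y)$, they imply $p\cdot(y-x)\le f(y)-f(x)$. The affine form of Farkas' lemma gives (1).

(b)⇒(d). Perturb $p$ so that $y$ is the only point of $B$ better than $x$.

(d)⇒(b). Let $x$ be a local minimum of $f_p+\delta_B$, and let $y\in B$ be better. Put
$$\mu=\max\Bigl\{\frac{f_p(x)-f_p(z)}{\|z-x\|_1}: z\in\mathcal R(x,y)\cap\operatorname{dom}f,\ z\ne x\Bigr\}>0,$$
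and let $z$ attain the maximum with $\|z-x\|_1$ least. On $\mathcal R(x,z)$, the function $f_p+\mu\|\cdot-x\|_1$ is an affine perturbation of $f$ whose only minimizers are $x$ and $z$. Thus $z-x\in\mathcal D$, although $f_p(z)<f_p(x)$, a contradiction. ∎

The condition can be checked on nearby points. The next proposition is an exact counterpart of [17, Proposition 2]. For Hamming balls on the cube, compare [2, Section 3].

**PROPOSITION 2.** *$f$ is stably $\mathcal D$-convex if and only if the following hold for all distinct $x,y\in\operatorname{dom}f$.*

(i) *If $y-x\notin\mathcal D$, then $\mathcal R(x,y)$ contains a third point of $\operatorname{dom}f$.*

(ii) *If $y-x\in\mathcal D+\mathcal D$, then (1) has a solution.*

*Proof.* Necessity is clear. For sufficiency, suppose that (d) fails for $x,y,p$, with $\|x-y\|_1$ least. Let $z$ minimize $f_p$ on $\mathcal R(x,y)\setminus\{x,y\}$. By (i), $z\in\operatorname{dom}f$.

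The restriction of $f$ to the smaller box $\mathcal R(x,z)$ satisfies (d), and hence (b). In that box only $x$ is better than $z$, so $x-z\in\mathcal D$. Likewise $y-z\in\mathcal D$, and (ii) applies. In (1) for $f_p$, the left side is positive and the right side is zero, a contradiction. ∎

### 2.2. Polynomial-time minimization

In this subsection, $f$ is integer-valued on $S=\operatorname{dom}f$ and stably $\mathcal D$-convex, and
$$S\subseteq[-K,K]^N,\qquad |f|\le M\text{ on }S,\qquad \|d\|_\infty\le r\text{ for }d\in\mathcal D.$$
An algorithm receives the positive integers $K,M,r$, a point of $S$, and an oracle for the values of $f$. We also consider two further oracles. Each takes a rational vector $p$, a box $B$, and a point $x\in S\cap B$.

- **(O1)** Return a minimizer of $f_p$ on $\bigl(\{x\}\cup(x+\mathcal D)\bigr)\cap B$.
- **(O2)** Return a maximizer of $p\cdot z$ over $z\in S\cap B$.

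The second is trivial if $S$ is a known box.

**PROPOSITION 3.** *Under the assumptions above, the following hold.*

(i) *If $\mathcal D$ is given as a list, then a minimizer of $f$ can be found in time polynomial in $n$, $|\mathcal D|$, $r$, $\log K$ and $\log M$.*

(ii) *If (O1) and (O2) are available, then a minimizer can be found in oracle time polynomial in $n$, $r$, $\log K$ and $\log M$, whatever the size of $\mathcal D$.*

Local search alone needs a number of steps proportional to the distance traveled. We avoid this by minimizing the convex closure, as in [3]. Three lemmas make that possible. The first shows that the convex closure is determined locally, even if $S$ has holes.

Let $P$ be the convex hull of $S$. For $c\in P$, let $\bar f(c)$ be the least value of $\sum_x\mu_xf(x)$ over the probability distributions $\mu$ on $S$ with mean $c$.

**LEMMA 4.** *For every $c\in P$, the value $\bar f(c)$ is attained by a distribution whose support lies within $\ell_1$-distance $rn$ of $c$.*

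*Proof.* Among the optimal distributions, choose one that minimizes $\sum_x\mu_x\|x-c\|_2^2$. Let $x,y$ be in its support and put $v=y-x$. Take $\lambda$ as in (1) for $(x,y)$, and $\lambda'$ for $(y,x)$. For small $\varepsilon>0$, move mass $\varepsilon\lambda_d$ from $x$ to each $x+d$, and mass $\varepsilon\lambda'_d$ from $y$ to each $y+d$.

By (1), the mean is unchanged and the expected value of $f$ does not increase. The new distribution is therefore optimal. Its second moment about $c$ differs from the old one by
$$\varepsilon\Bigl(-2\|v\|_2^2+\sum_d\lambda_d\|d\|_2^2+\sum_d\lambda'_d\|d\|_2^2\Bigr)\le2\varepsilon\bigl(r\|v\|_1-\|v\|_2^2\bigr),$$
where we used (2) and $\|d\|_2^2\le r\|d\|_1$. Hence $\|v\|_1^2/n\le\|v\|_2^2\le r\|v\|_1$, so $\|v\|_1\le rn$. Since $c$ is in the convex hull of the support, the claim follows. ∎

**LEMMA 5.** *Let $B$ be a box of $\ell_1$-diameter $L$, and let a point of $S\cap B$ be given. For rational $p$, repeated use of (O1) minimizes $f_p$ on $B$ in a number of calls polynomial in $L$, $\log M$ and the encoding length of $p$.*

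*Proof.* Let $y$ be a minimizer and $x$ the current point. By (2), $\sum_d\lambda_d\le L$. By (1), the best neighbor of $x$ therefore removes at least a fraction $1/L$ of the gap $f_p(x)-f_p(y)$. The gap starts at no more than $2M+L\|p\|_\infty$, and it is a multiple of $1/q$, where $q$ is a common denominator of $p$. ∎

The third lemma lets us travel a long way inside an unknown domain. It uses the parametric objective of Gass and Saaty [4], together with the fact that few edge directions allow few pivots (compare [11]).

**LEMMA 6.** *If $\mathcal D$ is given as a list, then (O2) can be implemented in time polynomial in $n$, $|\mathcal D|$, $r$, $\log K$ and the encoding length of the input.*

*Proof.* We may assume that the objective $w$ is integral. Put $T=S\cap B$. By (1):

(∗) For $x,y\in T$, the vector $y-x$ is a nonnegative combination of vectors $d\in\mathcal D$ with $x+d\in T\cap\mathcal R(x,y)$.

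*A special start.* Suppose first that the given point is the largest element of $T$ in a known lexicographic order, specified by an ordering of the coordinates and a sign for each. Represent this order by a vector $w^0$ with entries $\pm\Lambda^j$ $(0\le j<n)$, where $\Lambda=2K+2r^2\|w\|_1+1$. The given point maximizes $w^0$ on $T$. Moreover, $w^0\cdot u\ne0$ for every nonzero integer vector $u$ with $\|u\|_\infty<\Lambda$.

Put $w^t=(1-t)w^0+tw$. We maintain $t<1$ and a maximizer $x$ of $w^t$ on $T$, starting from $t=0$. Consider the vectors $d\in\mathcal D$ with $x+d\in T$ and $w\cdot d>0$. If there is none, then $x$ maximizes $w$ by (∗). Otherwise, raise $t$ until $w^t\cdot d=0$ for one of them. Then $t<1$, and $x$ still maximizes $w^t$ by (∗).

Every $d'\in\mathcal D$ orthogonal to $w^t$ is parallel to $d$. Indeed, $u=(w\cdot d')d-(w\cdot d)d'$ is orthogonal to $w$ and $w^t$, and hence to $w^0$. Since $\|u\|_\infty<\Lambda$, we have $u=\mathbf 0$.

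Let $e$ be the primitive integer vector in the direction of $d$. All points of $T$ on the ray $x+\mathbb Z_+e$ maximize $w^t$. Apply (∗) to two consecutive such points. The vectors used have nonpositive inner products with $w^t$, and their combination has inner product zero. So they are parallel to $e$, and the two points differ by an element of $\mathcal D$, hence by at most $r$ multiples of $e$.

Thus, for $j\ge0$, the set $T$ meets $\{x+je,\dots,x+(j+r-1)e\}$ exactly when $x+je$ is not beyond the last point of $T$ on the ray. We find that last point by binary search and move there.

The next iteration, if there is one, uses a strictly larger $t$. Each $d$ with $w\cdot d>0$ is orthogonal to $w^t$ for only one $t$. So there are at most $|\mathcal D|$ iterations.

*An arbitrary start $x^0$.* Let $T_k$ consist of the points of $T$ that agree with $x^0$ in coordinates $k+1,\dots,n$. Order $T_k$ lexicographically by $z(k),z(k-1),\dots,z(1)$. The largest element of $T_0$ is $x^0$.

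The largest element of $T_k$ is also the largest element of $T_{k+1}\cap\{z:z(k+1)\ge x^0(k+1)\}$ in the order given by $-z(k+1),z(k),\dots,z(1)$. This set is the intersection of $S$ with a box. Maximizing $\sum_{j\le k+1}(2K+1)^jz(j)$ over it by the first part gives the largest element of $T_{k+1}$. After $n$ rounds we have a special start for $T$. ∎

We use the following theorem of Grötschel, Lovász and Schrijver [5, Theorem 6.4.9 and Lemma 6.2.4]. For a rational polyhedron with a known bound on its vertex complexity or facet complexity, exact linear optimization and exact separation reduce to each other in oracle-polynomial time.

*Proof of Proposition 3.* If $\mathcal D$ is listed, then (O1) is implemented by enumeration and (O2) by Lemma 6. It remains to prove (ii).

*Step 1: a feasible point in a box.* Given a box that meets $S$, we can find a point of $S$ in it by imposing its bounds $a(i)\le z(i)\le b(i)$ one coordinate at a time. If the current point has $z(i)<a(i)$, use (O2) to maximize $z(i)$ subject to the earlier bounds and $z(i)\le b(i)$. The maximum is at least $a(i)$. The case $z(i)>b(i)$ is symmetric.

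*Step 2: a subgradient.* Let $c\in P$ be rational, and put
$$W=\{x\in\mathbb Z^N:\|x-c\|_\infty\le rn+1\}.$$
By Lemma 4, $W$ meets $S$, and Step 1 finds a common point. Consider the linear program
$$\text{maximize } p\cdot c+\beta\quad\text{subject to}\quad p\cdot x+\beta\le f(x)\quad(x\in S\cap W).\tag{3}$$
The box $W$ has diameter $O(rn^2)$, so Lemma 5 provides separation for (3) in polynomial time. Thus we can compute an optimal solution $(p,\beta)$. By duality and Lemma 4, $p\cdot c+\beta=\bar f(c)$.

Lemma 4 also gives $p\cdot c'+\beta\le\bar f(c')$ for every $c'\in P$ with $\|c'-c\|_\infty\le1$. Since $\bar f$ is convex, this inequality holds on all of $P$.

*Step 3: minimization.* The polyhedron $\Pi=\{(c,t):c\in P,\ t\ge\bar f(c)\}$ is generated by the points $(x,f(x))$, $x\in S$, and one vertical ray. Its vertex complexity is therefore polynomial.

Oracle (O2) gives optimization over $P$, and hence separation for $P$. Together with Step 2, this gives separation for $\Pi$. We can therefore find a minimizer $c^*$ of $\bar f$. Since $\min\bar f=\min f$, Lemma 4 shows that the box $W$ around $c^*$ contains a minimizer of $f$. Step 1 and Lemma 5 find one. ∎

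### 2.3. Classes closed under addition

We now let $n$ vary. A family $\mathcal F$ of functions $\mathbb Z^n\to\mathbb R\cup\{+\infty\}$, $n\ge1$, is an *additive class* if it has the following properties.

- **(A1)** It contains the linear functions and the indicator functions of the constraints $\pm x(i)\le a$ and $x(i)-x(j)\le a$, for $a\in\mathbb Z$.
- **(A2)** It is closed under renaming variables, that is, permuting them and adding dummy variables.
- **(A3)** It is closed under addition.
- **(A4)** It is closed under minimizing a function with finite effective domain over some, but not all, of its variables.

A sequence of sets $\mathcal D_n\subseteq\mathbb Z^n\setminus\{\mathbf 0\}$ is *exact* for $\mathcal F$ if every $\mathcal D_n$-local minimum of every $n$-variable member of $\mathcal F$ is global. These sets may be infinite or asymmetric.

For an integer interval $I$ containing $0$, let $\pi_I$ replace each coordinate of a vector by the nearest point of $I$. We call $f$ *$I$-convex* if, for all $x,y$,
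$$f(x)+f(y)\ge f\bigl(x+\pi_I(y-x)\bigr)+f\bigl(y-\pi_I(y-x)\bigr).\tag{4}$$
An interval is *admissible* if it is $[0,r]$ or $[-r,r]$ with $r\in\{1,2,\dots,\infty\}$. In dimension $n$, put
$$\mathcal D_I=\bigl(I^n\cup(-I)^n\bigr)\setminus\{\mathbf 0\}.$$

**PROPOSITION 7.** *For every additive class $\mathcal F$, there is a unique admissible interval $I$ with the following properties.*

(i) *A sequence $(\mathcal D_n)$ is exact for $\mathcal F$ if and only if $\mathcal D_n\supseteq\mathcal D_I$ in every dimension.*

(ii) *Every member of $\mathcal F$ is $I$-convex.*

*Conversely, for every admissible $I$, the $I$-convex functions form an additive class whose interval is $I$.*

The proof builds functions with exactly two minimizers, a device familiar from conservative valued constraint satisfaction [9]. Call $d\ne\mathbf 0$ *essential* if some member of $\mathcal F$ with finite effective domain has exactly the minimizers $\mathbf 0$ and $d$.

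Such members can be translated: add the constraints $z-x=a$ and minimize over $z$. In particular, $-d$ is essential whenever $d$ is.

**LEMMA 8.** *Let $d$ be essential. Let $g(z,u)\in\mathcal F$ be such that $g(z,\cdot)$ has a finite effective domain for every $z$. If $g(\mathbf 0,\cdot)$ and $g(d,\cdot)$ have finite minima, attained uniquely at $u^0$ and $u^1\ne u^0$ respectively, then $u^1-u^0$ is essential.*

*Proof.* Let $\rho\in\mathcal F$ witness that $d$ is essential. Choose $p$ with $g(\mathbf 0,u^0)=g(d,u^1)-p\cdot d$. For a large integer $m$, the function $m\rho(z)+g(z,u)-p\cdot z$ belongs to $\mathcal F$ and has exactly the minimizers $(\mathbf 0,u^0)$ and $(d,u^1)$. Minimize over $z$ and translate. ∎

*Proof of Proposition 7.* *Step 1: the least exact sequence.* The essential vectors form an exact sequence, by (d)⇒(b) in Proposition 1. Every exact sequence contains them, by the perturbation used for (b)⇒(d).

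*Step 2: the essential vectors.* We claim the following.

(∗∗) If $d$ is essential and $e\ne\mathbf 0$ is a vector, of any dimension, each of whose entries lies between $0$ and some entry of $d$, then $e$ is essential.

If $0\le e(k)\le d(i)$, use the term $-u(k)$ with the constraints $0\le u(k)\le e(k)$ and $u(k)\le z(i)$. If $d(i)\le e(k)\le 0$, use the term $u(k)$ with the constraints $e(k)\le u(k)\le0$ and $u(k)\ge z(i)$. The sum of these terms over $k$ is minimized at $u=\mathbf 0$ for $z=\mathbf 0$, and at $u=e$ for $z=d$. Lemma 8 gives (∗∗).

Let $r$ be the supremum of $\|d\|_\infty$ over essential $d$. The indicator of $\{0,1\}$ shows that $r\ge1$. By (∗∗), every vector of $\mathcal D_{[0,r]}$ is essential. If no essential vector has entries of both signs, put $I=[0,r]$.

Otherwise $(1,-1)$ is essential by (∗∗). For a finite $t$ with $1\le t\le r$, let $\rho_1$ and $\rho_2$ witness $(1,t)$ and $(-1,-t)$. Apply Lemma 8 with $d=(1,-1)$ and
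$$g(z,u)=\rho_1(z(1),u(1))+\rho_2(z(2),u(2)).$$
It shows that $(t,-t)$ is essential. By (∗∗), so is every vector of $\mathcal D_{[-r,r]}$, and we put $I=[-r,r]$.

In either case the essential vectors are exactly those of $\mathcal D_I$. This proves (i) and uniqueness.

*Step 3: the inequality.* Let $f\in\mathcal F$ and $x,y\in\operatorname{dom}f$. Put $c=\pi_I(y-x)$ and $e=y-x-c$. If $c=\mathbf 0$, then (4) is trivial, so assume that $c\neq \mathbf 0$. Then $c$ is essential.

Put $g_0(w)=f(x+w)$ and $g_1(w)=f(x+c+w)$. We show that
$$g_0(w)+g_1(w')\ge g_0(w')+g_1(w)\qquad\bigl(w'\in\mathcal R(\mathbf 0,e),\ w\in\mathcal R(\mathbf 0,w')\bigr).\tag{5}$$
The case $w=\mathbf 0$, $w'=e$ is (4).

Take a counterexample with $\|w'-w\|_1$ least. Its left side is finite, and $w\ne w'$. Let $w''$ be a third point of $\mathcal R(w,w')$. Inequality (5) holds for $(w,w'')$ and for $(w'',w')$. These two inequalities show that if one of $g_0(w'')$ and $g_1(w'')$ is finite, then both are. Adding them would then give (5) for $(w,w')$. Hence $g_0$ and $g_1$ are infinite on $\mathcal R(w,w')\setminus\{w,w'\}$.

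Since (5) fails, we can choose $p$ with
$$g_1(w')-g_1(w)<p\cdot(w'-w)<g_0(w')-g_0(w),$$
where the outer terms may be infinite. By (A1)–(A3), the function
$$g(z,u)=f(u)-p\cdot(u-z)+\delta_{\mathcal R(w,w')}(u-z-x)$$
belongs to $\mathcal F$. Its unique minimizer in $u$ is $x+w$ for $z=\mathbf 0$, and $x+c+w'$ for $z=c$. The vectors $c$ and $w'-w$ lie in the same orthant as $y-x$, so their sum is nonzero. By Lemma 8, $c+w'-w$ is essential.

However, in each coordinate where $w'-w$ is nonzero, $c$ is an endpoint of $I$ and $w'-w$ points out of $I$. Thus $c+w'-w\notin I^n$. If $I=[0,r]$, this vector also has a positive entry, so it is not in $(-I)^n$. This contradicts Step 2 and proves (ii).

*Step 4: the converse.* The map $(x,y)\mapsto(x+\pi_I(y-x),\,y-\pi_I(y-x))$ acts on each coordinate separately. So (4) is preserved by the operations (A2)–(A4).

The map preserves $x+y$, so linear functions satisfy (4). Since $\pi_I$ is nondecreasing and 1-Lipschitz and fixes $0$, the new values of $x(i)$ and of $x(i)-x(j)$ lie between their old values at $x$ and at $y$. This gives (A1).

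If an $I$-convex function has exactly the minimizers $\mathbf 0$ and $d$, then (4) gives $\pi_I(d)\in\{\mathbf 0,d\}$ and $\pi_I(-d)\in\{\mathbf 0,-d\}$. Hence $d\in\mathcal D_I$. Conversely, $\delta_{\{\mathbf 0,d\}}$ is $I$-convex for every $d\in\mathcal D_I$. So the interval of this class is $I$. ∎

## 3. Examples

### 3.1. Coordinatewise locality and Nash equilibrium

Let $\mathcal D_C=\{\pm\chi_i:i\in N\}$, and let $\operatorname{dom}f$ be a box. Then $f$ is stably $\mathcal D_C$-convex if and only if it is separable convex. Indeed, on a unit square with a nonzero mixed difference, a linear perturbation makes the ends of one diagonal the only minimizers. The same can be done with the ends of three consecutive points on a coordinate line where $f$ is strictly concave. Both contradict Proposition 1(d). The converse follows from the remark after (2).

Ui [17] used coordinatewise locality to show that, in certain potential games, every Nash equilibrium maximizes the potential. The observation above limits this approach. If no profile other than a potential maximizer is to be immune to unit deviations by single players, under all linear taxes and all interval restrictions on strategies, then the potential must be separable. Interaction between players requires joint deviations, which we consider next.

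### 3.2. M-convex functions and neighborhoods of bounded length

Let $\mathcal D_k=\{d\in\mathbb Z^N:0<\|d\|_1\le k\}$. An exchange inequality
$$f(x)+f(y)\ge f(x+d)+f(y-d)\quad\text{for some }d\in\mathcal D(x,y),$$
valid for all distinct $x,y\in\operatorname{dom} f$, implies Proposition 1(d). Thus M-convex and M$^\natural$-convex functions [10] are stably $\mathcal D_2$-convex.

So are the valuated Δ-matroids of [2], whose induced subdivisions have no edge of $\ell_1$-length greater than two. So are separable convex functions on jump systems, by the optimality criterion of [1] and the fact that a nonempty intersection of a jump system with a box is a jump system. Proposition 3 covers all these cases by one algorithm, and it continues beyond length two.

**PROPOSITION 9.** *Fix $k\ge2$. In the setting of Section 2.2, stably $\mathcal D_k$-convex functions can be minimized in time polynomial in $n^k$, $\log K$ and $\log M$. A deterministic algorithm needs $\Omega(n^{\lfloor k/2\rfloor})$ value queries in the worst case.*

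*Proof.* Since $|\mathcal D_k|\le(2n+1)^k$, the upper bound is Proposition 3(i). Every function with effective domain $\{x\in\{0,1\}^N:\|x\|_1\le\lfloor k/2\rfloor\}$ satisfies Proposition 1(d). For the lower bound, let such a function vanish on its domain except for the value $-1$ at one hidden point. ∎

For an example with larger $k$, call $h:\mathbb Z\to\mathbb R$ *$r$-jump convex* if $h(t+r)-h(t)$ is nondecreasing in $t$. This notion comes from inventory theory [8]. It includes a convex cost plus a charge proportional to $\lceil t/r\rceil$ for batches of size $r$. Consider
$$f(x)=\varphi\Bigl(\sum_ix(i)\Bigr)+\sum_ih_i(x(i))+\delta_B(x),$$
where $\varphi$ is convex, possibly with infinite values, each $h_i$ is $r$-jump convex, and $B$ is a box. We claim that $f$ is stably $\mathcal D_{r(2r+1)}$-convex.

Linear perturbations and box restrictions preserve this form, so suppose that $f$ has exactly two minimizers $x,y$. Split each $y(i)-x(i)$ into pieces of its own sign, all of absolute value $r$ except at most one smaller piece. Let $\tau$ be the sum of all pieces.

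Suppose that a nonempty proper subfamily of pieces has its sum between $0$ and $\tau$, and let $u$ be the corresponding vector. Termwise, $f(x+u)+f(y-u)\le f(x)+f(y)$, so $x+u$ is a third minimizer. Thus no such subfamily exists.

If $|\tau|>r$, a single piece of the sign of $\tau$ would be such a subfamily. Hence $|\tau|\le r$, and the pieces can be ordered so that all partial sums lie in $[-r,r]$. With more than $2r+1$ pieces, two partial sums before the last would coincide and give a subfamily with sum zero. Therefore $\|y-x\|_1\le r(2r+1)$, as claimed.

### 3.3. Between L$^\natural$-convexity and submodularity

The inequalities (4) for different intervals are related as follows.

**LEMMA 10.** *An $I$-convex function is $(-I)$-convex. A function that is both $I$-convex and $I'$-convex is $(I+I')$-convex.*

*Proof.* For the first claim, exchange $x$ and $y$. For the second, let $x,y\in\operatorname{dom}f$, and put $c=\pi_I(y-x)$ and $c'=\pi_{I'}(y-x-c)$. Then $c+c'=\pi_{I+I'}(y-x)$ and $\pi_I(y-c'-x)=c$. Hence
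$$f(x+c)+f(y)\ge f(x+c+c')+f(y-c'),$$
$$f(x)+f(y-c')\ge f(x+c)+f(y-c-c').$$
By (4), $f(x+c)$ is finite, and then so is $f(y-c')$. Add the two inequalities. ∎

For $I=[0,\infty)$, inequality (4) is submodularity. By Lemma 10, a $[0,1]$-convex function is $(-\infty,\alpha]$-convex for every integer $\alpha\ge0$. This is the translation submodularity that characterizes L$^\natural$-convex functions [10, Chapter 7].

Conversely, the L$^\natural$-convex functions, together with the constant $+\infty$, form an additive class for which $\mathcal D_{[0,1]}$ is exact [10, Chapter 7]. By Proposition 7, they are $[0,1]$-convex. Thus $[0,1]$-convexity is L$^\natural$-convexity, and Lemma 10 gives
$$\text{L}^\natural\text{-convex}\ \Longrightarrow\ [0,r]\text{-convex}\ \Longrightarrow\ \text{submodular}.$$
A finite-valued function of one variable is $[0,r]$-convex exactly when it is $r$-jump convex. The middle class therefore contains every L$^\natural$-convex function plus batch charges of size $r$ on the individual variables.

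In the other sequence, the case $I=[-1,1]$ of (4) is an instance of the parallelogram inequality of Tamura and Tsurumi [16] for directed discrete midpoint convex functions. The two sequences differ sharply in computational terms.

**PROPOSITION 11.** *Let $r$ be finite. An integer-valued $[0,r]$-convex function whose effective domain is a given box in $[-K,K]^N$, and whose values there are at most $M$ in absolute value, can be minimized from a value oracle in time polynomial in $n$, $r$, $\log K$ and $\log M$. A deterministic algorithm for minimizing $[-r,r]$-convex functions needs at least $2^n-1$ value queries in the worst case, even on $\{0,1\}^N$.*

*Proof.* A $[0,r]$-convex function is stably $\mathcal D_{[0,r]}$-convex by Propositions 7 and 1, and (O2) is trivial. Oracle (O1) minimizes the submodular function $f_p$ on two boxes with sides of length at most $r$. Each problem is a submodular function minimization over a ring family on at most $nr$ elements, which takes polynomial time [5, Chapter 10]. Proposition 3(ii) now applies.

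For the second claim, every function with effective domain $\{0,1\}^N$ is $[-r,r]$-convex. ∎
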